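# A Sharp Robustness Threshold and Fast Convergence for Vector Consensus on Unknown Networks under F-Local Attacks and DoS Attacks of Unknown Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus in $\mathbb R^d$, within the convex hull of the benign initial states, when each benign agent has at most $F$ Byzantine in-neighbors and links suffer denial-of-service (DoS) attacks. Chen, Wen and Li require a $((d+1)F+1)$-robust digraph. We show that robustness $r^*=(\lfloor d/2\rfloor+2)F+1$ suffices, even if it is attained only jointly over every $\tau$ steps. No smaller value suffices for deterministic algorithms that know neither the graph nor a bound on the DoS duration. With $N$ agents and no disturbance, relative accuracy $\epsilon$ is reached in $O(N\tau\log(1/\epsilon))$ steps if $N\tau$ is known. For fixed $d$ and $F$, this order is optimal in the jointly robust model. Not knowing $N\tau$ costs a factor $O(\log^2(N\tau))$. The agents use a common step counter, and their messages may be large. One variant has polynomially many numbers per message and a small relative error in hull containment. Another, given a bound on $N$, only needs each link to work infinitely often.

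## I. Introduction

Agreement on a common vector underlies many cooperative tasks of multi-agent systems (MASs). Two kinds of attack threaten it. Compromised agents can report false values, and a DoS attacker can stop true values from arriving. A resilient algorithm must bring the benign agents together while keeping them in the convex hull of their initial states.

For scalar states, rules that discard extreme values work on $(2F+1)$-robust digraphs [2]. They extend to graphs that are robust over a time window [3]. Asynchronous scalar agreement with a global fault bound is characterized in [4].

For vector states, the complete graph is treated in [5]. On incomplete graphs, the algorithms of [6]–[8] move each agent toward a Tverberg point, a point of a "safe kernel", or a centerpoint of its neighbors' states. Such points can now be found in randomized polynomial time [9], but this does not reduce the number of neighbors needed. Chen, Wen and Li [1, Theorem 1] add DoS attacks to the setting of [7]. They assume $((d+1)F+1)$-robustness for $F$-local attacks, or $(dF+1,F+1)$-robustness for $F$-total attacks. They also assume in-degrees of at least $(d+1)F+1$, summable disturbances and limited DoS duration. Their contraction estimate gives a convergence time exponential in the number of benign agents.

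We determine how much robustness the $F$-local problem needs, and how fast it can be solved. The contributions are as follows.

- **Robustness.** The level $r^*=(\lfloor d/2\rfloor+2)F+1$ suffices, with no separate degree assumption (Theorem 1). It equals the level in [1] for $d\le2$, is smaller for $d\ge3$, and is about half for large $d$. It is necessary for deterministic algorithms that know neither the graph nor a DoS bound (Theorem 4).
- **Time.** The convergence time is $O(N\tau\log(1/\epsilon))$ with an absolute constant when $N\tau$ is known, and a squared logarithm larger otherwise. Theorem 5 gives a matching lower bound for fixed $d,F$ in the jointly robust model.
- **Extensions.** Given a bound on $N$, messages can be reduced to polynomially many numbers at the price of any fixed relative validity error (Theorem 2). Alternatively, the limit on DoS duration can be removed (Theorem 3).

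The cost relative to [1] is a common step counter, richer messages and more local computation. The optimization problem of [1] is not considered.

Several tools come from earlier work. Accepting a claim from $F+1$ neighbors is certified propagation [10]. Collecting information for many steps before moving is the amortization of [11]. Dimension-free contraction goes back to [12], and the enclosing-ball argument used here is from [13], [14]. The lower bounds build on the simplex inputs of [5], [6] and the graphs of [15]. The main steps of this paper are Lemma 3, on intersection under DoS, and the construction in Theorem 4.

Sections II and III give the preliminaries and the problem. Section IV presents the algorithm, Section V its extensions, and Section VI the lower bounds. Section VII gives examples and Section VIII concludes.

## II. Preliminaries

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $N\ge2$ agents.

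**Definition 1** ([2]). Call a member of $S\subseteq\mathcal V$ *$r$-exposed* if it has at least $r$ in-neighbors outside $S$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one has an $r$-exposed member. It is *$(r,s)$-robust* if, for any two such sets, either all members of one set are $r$-exposed, or the two sets have at least $s$ $r$-exposed members in total.

For $s\ge1$, $(r,s)$-robustness implies $r$-robustness. Throughout, $d,F\ge1$ and
$$\kappa=\lceil (d+1)/2\rceil=\lfloor d/2\rfloor+1,\qquad r^*=(\kappa+1)F+1 .$$

### B. Convex geometry

Helly's theorem states that a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

Let $Y\subset\mathbb R^d$ be a set of directions that contains the coordinate vectors $\pm e_1,\dots,\pm e_d$. For $h:Y\to\mathbb R$, put
$$K(h)=\{x:\ y\cdot x\le h(y)\text{ for all }y\in Y\}.$$
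This set is compact and convex, possibly empty.

**Lemma 1.** Let $K$ be nonempty, compact and convex, and let its smallest enclosing ball have center $c$ and radius $\rho$. Then $c\in K$. If $K$ lies in a ball with center $z$ and radius $R$, then $\|c-z\|^2+\rho^2\le R^2$.

*Proof.* The center is a convex combination $\sum_s\lambda_sp_s$ of points $p_s\in K$ at distance $\rho$ from it. Otherwise a hyperplane would strictly separate $c$ from all such points, and a small shift of $c$ would reduce the radius. Hence $R^2\ge\sum_s\lambda_s\|p_s-z\|^2=\rho^2+\|c-z\|^2$. ∎

## III. Problem formulation

The agents share a step counter $k\ge0$. As in [1], a benign agent measures its state, which obeys
$$x_i(k+1)=x_i(k)+u_i(k)+\varepsilon_i(k).$$

**Assumption 1.** The disturbances satisfy $\varepsilon_i(k)\to0$.

### A. Agent-based attacks

Write $\mathcal V=\mathcal B\sqcup\mathcal F$, where $\mathcal B\neq\emptyset$ is the set of benign agents.

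1. In an *$F$-local attack*, each benign agent has at most $F$ in-neighbors in $\mathcal F$. Adversarial agents may collude, stay silent, or send different messages to different agents.
2. In an *$F$-total broadcast attack*, $|\mathcal F|\le F$. At every step, each adversarial agent sends one arbitrary message, the same to all its out-neighbors.

### B. DoS attacks

At each step, each link is either *open* or *blocked*. A message on a blocked link is lost, and the sender is not told.

**Assumption 2.** For some integer $\tau\ge1$, one of the following holds.

- **(A)** The attack is $F$-local. In any $\tau$ consecutive steps, the links that are open at least once form an $r^*$-robust digraph on $\mathcal V$.
- **(B)** The attack is an $F$-total broadcast attack, and $\mathcal G$ is $(\kappa F+1,F+1)$-robust. Any $\tau$ consecutive steps include one at which all links are open.

**Remark 1.** The duration condition of [1] bounds the jammed time in each interval. It has to be read as a bound on lost transmissions, since jamming only the sampling instants takes no time. In that form, at most $\mu+n/T_d$ of any $n$ consecutive steps have a blocked link, where $T_d>1$. Any $\tau=\lfloor\mu T_d/(T_d-1)\rfloor+1$ consecutive steps then include an attack-free one. Case (A) allows more, because the network may be disconnected at every step.

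### C. Resilient consensus problem

Let $\Xi$ be the convex hull of the benign initial states, and let $\Delta$ be its diameter. Two properties are required.

1. *Consensus:* $x_i(k)-x_j(k)\to0$ for all $i,j\in\mathcal B$.
2. *$\delta$-validity:* $\operatorname{dist}(x_i(k),\Xi)\le\delta$ for all $i\in\mathcal B$ and all $k$.

Put $\bar\varepsilon=\sup_{i\in\mathcal B,\,k}\|\varepsilon_i(k)\|$.

## IV. A resilient consensus algorithm

### A. Algorithm design

Agent $i$ keeps a reference point $v_i$, initially $x_i(0)$. It also keeps a function $h_i$, where $h_i(y)$ is a certified lower bound on how far the benign references extend in direction $y$. Time is divided into consecutive *windows* by a common schedule. In Algorithm 1, $Y$ is the unit sphere.

**Algorithm 1** (agent $i$, step $k$).

1. If a window begins, set $h_i(y)=y\cdot v_i$ for $y\in Y$, and erase all stored messages.
2. Send $h_i$. Store the latest function received from each in-neighbor. A message that is malformed, or is a function $g$ with $K(g)=\emptyset$, is stored as the zero function.
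3. If at least $F+1$ functions are stored, replace each $h_i(y)$ by the maximum of $h_i(y)$ and the $(F+1)$-th largest stored value at $y$.
4. If the window ends, replace $v_i$ by the center of the smallest ball enclosing $K_i:=K(h_i)$.
5. Apply $u_i(k)=v_i-x_i(k)$.

We use two schedules, each with an associated constant $H$.

- *Fixed schedule.* All windows have the same length $H\ge4N\tau$.
- *Universal schedule.* In cycle $c=1,2,\dots$, run one window of length $2^j$ for each $j\ge1$ such that $j^22^j$ divides $c$, in increasing order of $j$. This is similar to the restart schedule of [16] and uses neither $N$ nor $\tau$. For the analysis, put $H=16N\tau\lceil\log_2(4N\tau)\rceil^2$.

Call a window *long* if its length is at least $4N\tau$. For both schedules,
$$\text{the first $k$ steps contain at least $\lfloor k/H\rfloor$ complete long windows.}\tag{1}$$
For the universal schedule, the first $C$ cycles take at most $C\sum_j j^{-2}\le 2C$ steps and contain $\lfloor C/(j^22^j)\rfloor$ windows of length $2^j$. Taking $C=\lfloor k/2\rfloor$ and $j=\lceil\log_2(4N\tau)\rceil$ gives (1).

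**Remark 2.** Messages can be required to be finite expressions built from linear functions by order statistics. Each $K_i$ is then a polytope. No polynomial bound on the size of these expressions is claimed.

### B. Performance analysis

Lemmas 2 and 3 hold for any $Y$ that contains the vectors $\pm e_p$. Fix a window, let $v_j$ be the references at its start, and put
$$\bar h(y)=\max_{j\in\mathcal B}y\cdot v_j .$$
When $Y$ is the sphere, $K(\bar h)$ is the convex hull of the benign references.

**Lemma 2.** Under either attack model, $v_i\in K_i\subseteq K(\bar h)$ for every $i\in\mathcal B$.

*Proof.* The value $h_i(y)$ starts at $y\cdot v_i$ and never decreases, so $v_i\in K_i$. Among the $F+1$ largest stored values at $y$, one was sent by a benign agent in this window. By induction on the steps, $h_i\le\bar h$. ∎

**Lemma 3.** Under Assumption 2, $\bigcap_{i\in\mathcal B}K_i\ne\emptyset$ at the end of every long window.

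*Proof.* Suppose the intersection is empty. It is an intersection of closed halfspaces, finitely many of which cut out a compact box. By compactness and Helly's theorem, there are $i_0,\dots,i_d\in\mathcal B$ and $y_0,\dots,y_d\in Y$, with repetitions allowed, such that
$$\{x:\ y_a\cdot x\le c_a,\ a=0,\dots,d\}=\emptyset,\tag{2}$$
where $c_a$ is the final value of $h_{i_a}(y_a)$.

Let $h_j^t$ be the function of agent $j$ after $t$ steps of the window. For nonempty $I\subseteq\{0,\dots,d\}$, define
$$S_I(t)=\{j\in\mathcal B:\ h_j^t(y_a)\le c_a\text{ for all }a\in I\}.$$
These sets can only shrink as $t$ grows. By (2), $S_{\{0,\dots,d\}}(0)=\emptyset$. On the other hand, $i_a\in S_{\{a\}}(t)$ throughout the window. We reach a contradiction by repeatedly halving an index set $I$ for which $S_I$ is empty.

Divide the window into blocks of $\tau$ steps. Say that $j$ *hears* an in-neighbor in a block if the link is open at least once in it. For the block from $t$ to $t+\tau$, we claim that
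$$\text{each }j\in S_I(t+\tau)\text{ hears at most }|I|F\text{ agents of }\mathcal B\setminus S_I(t).\tag{3}$$
Otherwise $F+1$ of these agents lie outside $S_{\{a\}}(t)$ for the same $a\in I$. All their later messages in the window exceed $c_a$ at $y_a$. By the end of the block, $j$ stores $F+1$ such values, so $h_j^{t+\tau}(y_a)>c_a$. This proves (3).

*First halving.* Split $\{0,\dots,d\}$ into nonempty sets $I,J$ of size at most $\kappa$. Then $S_I$ and $S_J$ are disjoint at all times. We show that if both are nonempty at the end of a block, then one of them lost a member during the block.

In case (A), suppose neither set changed. By robustness, a member of one of them hears $(\kappa+1)F+1$ agents outside its set. At least $\kappa F+1$ of these are benign, contrary to (3).

In case (B), take a step of the block at which all links are open. Let $g_j$ be the function sent by $j\in\mathcal V$ at that step, after the replacement in Step 2. All benign out-neighbors of $j$ store this same function. Put
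$$S_I^+=\{j\in\mathcal V:\ g_j(y_a)\le c_a\text{ for all }a\in I\},$$
and define $S_J^+$ likewise. These sets are disjoint by (2), because every $K(g_j)$ is nonempty. Their benign parts are the current $S_I$ and $S_J$, which are nonempty. Since $|\mathcal F|\le F$, each alternative in Definition 1 gives a *benign* $(\kappa F+1)$-exposed member, say of $S_I^+$. For some $a\in I$, this agent receives $F+1$ values above $c_a$ at $y_a$, so it leaves $S_I$.

In both cases, $S_I$ or $S_J$ is therefore empty after $N$ blocks. If $\kappa=1$, this is already a contradiction.

*Later halvings.* Let $\kappa\ge2$, $q=\lceil\kappa/2\rceil$ and $b=\lfloor\kappa/2\rfloor$. Suppose $S_{I'}$ is empty and $2\le|I'|\le\kappa$. Split $I'$ as evenly as possible into $I$ and $J$. Then $|I|,|J|\le q$, and $S_I,S_J$ are disjoint from now on.

Suppose $S_I(t+\tau)$ and $S_J(t+\tau)$ are both nonempty. In both (A) and (B), the links open in this block form a $(\kappa F+1)$-robust digraph. So some member of, say, $S_I(t+\tau)$ hears at least $(\kappa-1)F+1$ benign agents outside $S_I(t+\tau)$. By (3), at most $qF$ of them are outside $S_I(t)$. Hence
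$$|S_I(t)\setminus S_I(t+\tau)|\ge(\kappa-1-q)F+1\ge b .$$
One of the two sets is therefore empty after $\lceil N/b\rceil$ blocks.

A singleton index set is reached after at most $\lceil\log_2\kappa\rceil\le\kappa-1\le2b$ later halvings. Robustness gives $\kappa\le N$, so the total number of blocks is at most
$$N+2b\lceil N/b\rceil\le3N+2b\le4N .$$
Thus some $S_{\{a\}}$ becomes empty within the window, a contradiction. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with either schedule achieves consensus and $\bar\varepsilon$-validity. There is a point $x^\infty\in\Xi$ such that, for all $i\in\mathcal B$ and $k\ge1$,
$$\|x_i(k)-x^\infty\|\le2\Delta\,2^{-\lfloor k/H\rfloor/2}+\|\varepsilon_i(k-1)\| .$$

*Proof.* By Lemmas 1 and 2, the convex hulls of the benign references are nested and lie in $\Xi$.

Suppose the references lie in a ball with center $z$ and radius $R$ at the start of a long window. Lemma 3 gives a point $x^*\in\bigcap_{i\in\mathcal B}K_i$. Let $c_i$ and $\rho_i$ be the center and radius of the smallest ball enclosing $K_i$. Then $\|c_i-x^*\|\le\rho_i$, and Lemma 1 yields
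$$\Big\|c_i-\frac{z+x^*}{2}\Big\|^2\le\frac{\|c_i-z\|^2+\|c_i-x^*\|^2}{2}\le\frac{R^2}{2}.$$
So each long window divides the enclosing radius by at least $\sqrt2$.

The initial radius is at most $\Delta$. By (1), the hull after $k$ steps has diameter at most $2\Delta\,2^{-\lfloor k/H\rfloor/2}$. The hulls therefore shrink to a point $x^\infty\in\Xi$. Finally, $x_i(k)$ equals the reference after $k$ steps plus $\varepsilon_i(k-1)$. ∎

**Remark 3.** With the universal schedule, the agents need only $d$ and $F$. Under the reading in Remark 1, case (A) covers the whole $F$-local setting of [1, Theorem 1]. It also covers the $F$-total setting for $d\ge3$, where $dF+1\ge r^*$. Case (B) covers broadcasting adversaries in every dimension, with $d$ replaced by $\lfloor d/2\rfloor+1$. We make no claim for non-broadcasting adversaries on graphs that are only $(dF+1,F+1)$-robust when $d\le2$.

## V. Short messages and unrestricted DoS duration

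### A. Algorithm design

Let $\varphi:\mathbb R\to\mathbb R$ be continuous and strictly increasing.

**Algorithm 2.** Modify Algorithm 1 as follows. Replace each scheduled window by a *sweep* of $d$ windows of that length. At the end of the $p$-th window of a sweep, choose by a fixed rule a minimizer $w^-$ and a maximizer $w^+$ of the $p$-th coordinate on $K_i$. Let $v_i$ be a point of the segment $[w^-,w^+]$, again chosen by a fixed rule, with
$$\varphi(v_{i,p})=\tfrac12\big(\varphi(w^-_p)+\varphi(w^+_p)\big).$$

For finite $Y$, a message consists of $|Y|$ numbers, and $w^\pm$ are found by two linear programs.

The next algorithm repeatedly recomputes a virtual run of Algorithm 2, in the spirit of [17]. A cap on revisions prevents adversarial agents from disturbing that run forever. Let $\bar N\ge N$ be known. The virtual run uses the sphere as $Y$, windows of length $4\bar N$, and $\varphi(s)=s/(1+|s|)$, applied to vectors coordinatewise.

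**Algorithm 3.** Agent $i$ keeps one table entry, initially "no message", for each in-neighbor and each virtual step $q\ge0$. At real step $k$ it proceeds as follows.

1. Recompute its virtual steps $0,\dots,k$ from $x_i(0)$, using the table entries as the received messages. Send the list of its own virtual messages for these steps.
2. When a received list disagrees with an entry for virtual step $q$, overwrite that entry, unless it has already been overwritten $\bar N^q$ times.
3. Let $v_i^s$ be the recomputed reference after $s$ sweeps. Take the largest available $n$ such that
$$\|\varphi(v_i^{s+1})-\varphi(v_i^s)\|_\infty\le2^{1-s}\quad\text{for all }s<n.\tag{4}$$
Apply $u_i(k)=v_i^n-x_i(k)$.

### B. Performance analysis

**Lemma 4.** Under Assumption 2, in Algorithm 2 the sets $K(\bar h)$ of successive windows are nested. So are the intervals $[\min_{i\in\mathcal B}\varphi(v_{i,p}),\max_{i\in\mathcal B}\varphi(v_{i,p})]$ for each $p$. A sweep of long windows at least halves the length of each interval.

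*Proof.* By Lemma 2, the new references lie in $K(\bar h)$, so $\bar h$ does not increase. This gives both nesting claims, since $\pm e_p\in Y$.

Consider the $p$-th window of a long sweep, with initial interval $[m,M]$. Let $x^*$ be the common point from Lemma 3, and put $c=\varphi(x^*_p)$. Every benign agent has $m\le\varphi(w_p^-)\le c\le\varphi(w_p^+)\le M$. All new values therefore lie in $[(m+c)/2,(M+c)/2]$. ∎

Random directions are commonly used to approximate halfspace depth [18]. Here one set of directions must work for all inputs at once. We use two facts from [19]. Intersections of at most $n\ge2$ open halfspaces in $\mathbb R^d$ form a class of VC dimension $\nu=O(dn\log n)$. For any probability measure, some set of $O((\nu/\gamma)\log(2/\gamma))$ points meets every member of this class that has measure at least $\gamma$.

**Lemma 5.** For $n\ge2$ and $\eta\in(0,1]$, there is a set $Y$ of size $d\,n^{O(1/\eta^2)}$, containing all $\pm e_p$, with the following property. For any collection of at most $n$ points $v_j$ with diameter $D$, every $x$ that satisfies $y\cdot x\le\max_jy\cdot v_j$ for all $y\in Y$ is within $\eta D$ of their convex hull.

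*Proof.* Let $x$ be at distance $t>\eta D$ from the hull. Let $z$ be the nearest point of the hull, and put $u=(x-z)/t$. Write a standard Gaussian vector as $y=\lambda u+g$, with $g\perp u$ independent of $\lambda$. Since $u\cdot(x-v_j)\ge t$, for $\lambda\ge0$ we have
$$y\cdot(x-v_j)\ge\lambda t-g\cdot(v_j-z).$$

Put $s=\sqrt{2\ln(2n)}$. Since $\|v_j-z\|\le D$, the Gaussian tail bound shows that $g\cdot(v_j-z)\le sD$ for all $j$ with probability at least $1/2$. Independently, $\lambda>s/\eta$ with probability at least $(2\pi)^{-1/2}e^{-(s/\eta+1)^2/2}$.

Hence $\{y:\ y\cdot(x-v_j)>0\text{ for all }j\}$ has Gaussian measure at least $\gamma=n^{-O(1/\eta^2)}$, uniformly in $x$ and the $v_j$. Choose $Y$ to meet all these sets, and add the vectors $\pm e_p$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\bar N\ge N$ and $\eta\in(0,1]$. Run Algorithm 2 with $\varphi(s)=s$ and the set $Y$ of Lemma 5 for $n=\bar N$. Each message consists of $d\,\bar N^{O(1/\eta^2)}$ real numbers, and $(\eta\Delta+\bar\varepsilon)$-validity holds. For some $x^\infty$, all $i\in\mathcal B$ and all $k\ge1$,
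$$\|x_i(k)-x^\infty\|\le\sqrt d\,\Delta\,2^{-\lfloor k/(dH)\rfloor}+\|\varepsilon_i(k-1)\| .$$

*Proof.* By Lemma 4, all references stay in the initial set $K(\bar h)$. By Lemma 5, this set lies within $\eta\Delta$ of $\Xi$. By (1), the first $k$ steps contain at least $\lfloor k/(dH)\rfloor$ long sweeps. Each halves all sides of the nested bounding boxes of the references, and these sides start at most $\Delta$. ∎

**Theorem 3.** Let $\mathcal G$ be $r^*$-robust, let the attack be $F$-local, and let Assumption 1 hold. Suppose that $\bar N\ge N$ is known and that each link between benign agents is open infinitely often. Then Algorithm 3 achieves $\bar\varepsilon$-validity, and all benign states converge to one point of $\Xi$.

*Proof.* *Validity.* Apply the argument of Lemma 2 to all benign computations in the order in which they occur. Every computed function is at most $y\mapsto\max_{x\in\Xi}y\cdot x$, and every computed reference lies in $\Xi$. This remains true when the table entries come from different real steps.

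*Stabilization.* Each entry changes finitely often, so it has a final value. A benign agent's message for virtual step $q$ depends only on its initial state and its entries for earlier virtual steps. It therefore changes at most
$$(\bar N-1)\sum_{s<q}\bar N^s=\bar N^q-1$$
times. A receiver needs at most $\bar N^q$ overwrites to follow it, so no benign revision is refused. The link is open infinitely often, so the final entry equals the sender's final message.

The final tables thus describe an execution of Algorithm 2 without DoS, in which the adversarial agents send whatever their final entries contain. This execution satisfies (A) with $\tau=1$. By Lemma 4, its references $\hat v_i^s$ converge to a common point $x^\infty\in\Xi$. After $s$ sweeps, each interval in Lemma 4 has length at most $2^{1-s}$. Hence the $\hat v_i^s$ satisfy (4) for every $n$, and
$$\|\varphi(\hat v_i^s)-\varphi(x^\infty)\|_\infty\le2^{1-s}.$$

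*Convergence.* Fix $Q$. At all sufficiently late real steps, $v_i^s=\hat v_i^s$ for $s\le Q$. The selected index then satisfies $n\ge Q$, and (4) gives
$$\|\varphi(v_i^n)-\varphi(x^\infty)\|_\infty\le2^{2-Q}+2^{1-Q}.$$
Since $Q$ is arbitrary and $\varphi^{-1}$ is continuous, the selected references converge to $x^\infty$. Assumption 1 completes the proof. ∎

## VI. Lower bounds

This section concerns arbitrary deterministic algorithms, with unlimited memory and message size. An agent knows $d$, $F$, $N$, its own label and the labels of its in- and out-neighbors. It observes its own state and the messages it receives. All disturbances are zero.

### A. Robustness

**Theorem 4.** Fix $d,F\ge1$ and $\delta\ge0$. No such algorithm achieves consensus and $\delta$-validity on all $(r^*-1)$-robust digraphs, for all initial states, all $F$-local attacks and all DoS attacks of finite total duration. This holds even if all in-degrees are at least $(d+1)F+1$.

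*Proof.* Put $r=(\kappa+1)F$ and $n=2(d+1)F\ge2r$. Take disjoint sets $V_a,U_a$ ($a=0,\dots,d$) and $W$, each of size $n$, and sets $Z_a$ of size $F$. Write $V=\bigcup_aV_a$ and $Z=\bigcup_aZ_a$. For $l\in\{0,\dots,d\}$, define $\mathcal G_l$ as follows.

| Agent in | In-neighbors |
|---|---|
| $V_a$ | the rest of $V_a$, all of $Z_a$, and $F$ fixed members of each $V_b$, $b\ne a$ |
| $U_a$ | all of $V_a$ |
| $W$ | all of $U_a$, for every $a\ne l$ |
| $Z_a$ | all of $W$ |

All in-degrees are at least $(d+1)F+1$. The neighbor lists of the agents in $V\cup Z$ do not depend on $l$.

*Each $\mathcal G_l$ is $r$-robust.* Call a nonempty set $S$ *closed* if it has no $r$-exposed member, and put $I(S)=\{a:S\cap V_a\ne\emptyset\}$. If a member of a closed set has a whole group of size $n$ as in-neighbors, then the set meets that group. So $I(S)$ is nonempty, and it contains every $a\ne l$ if $S$ meets $Z$.

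Suppose $S$ and $S'$ are disjoint closed sets. A closed set that meets $V_a$ misses fewer than $r$ of its members. Hence $I(S)$ and $I(S')$ are disjoint. If one of the two sets meets $Z$, the other has index set $\{l\}$ and avoids $Z$. In every case, one of them avoids $Z$ and meets at most $\lfloor(d+1)/2\rfloor$ of the groups $V_a$. Its members in $V$ have at least $\kappa F+F=r$ in-neighbors outside it, a contradiction.

*A reference run.* Let $\Lambda=3d^{3/2}\delta+1$, $p_0=0$ and $p_a=\Lambda e_a$ for $a\ge1$. Give $V_a\cup U_a\cup Z_a$ the initial state $p_a$. Let the agents of $V\cup Z$ follow the algorithm, with all links among them open and nothing arriving from $W$. This defines their behavior at all steps, independently of $l$.

Fix $k$ and $l$, and consider the following execution on $\mathcal G_l$. The set $V_l\cup U_l\cup Z_l$ is adversarial but follows the algorithm. This attack is $F$-local. The agents of $W$ start at some $p_a$ with $a\ne l$. The links from $W$ to $Z$ are blocked during the first $k$ steps, and no link is blocked otherwise.

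Up to step $k$, the agents of $V\cup Z$ behave as in the reference run. Validity in this execution forces $x_i(k)$, for $i\in V\setminus V_l$, to be within $\delta$ of the facet $\operatorname{conv}\{p_a:a\ne l\}$.

The barycentric coordinate $\beta_l$ vanishes on that facet and is $(\sqrt d/\Lambda)$-Lipschitz. So in the reference run, for all $i\in V_a$ and all $k$,
$$\|x_i(k)-p_a\|\le\sum_{l\ne a}|\beta_l(x_i(k))|\,\|p_l-p_a\|\le\sqrt2\,d^{3/2}\delta .$$
The agents of $V_0$ and $V_1$ therefore stay at distance at least $1$.

*Failure of consensus.* Now use $\mathcal G_0$ with no DoS, and let $Z$ be the adversarial set. This attack is $F$-local. The agents of $Z$ ignore $W$ and behave as in the reference run. The benign agents of $V$ then follow that run forever and do not reach consensus. ∎

**Remark 4.** Theorems 1 and 4 identify $r^*$ as the exact threshold for this class of algorithms. The proof uses DoS to make a lie credible: an adversarial agent can claim forever that its incoming links are jammed. It does not apply to algorithms that are given the whole graph or a DoS bound.

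### B. Convergence time

The next result adapts the rooted-graph construction of [15] to robust graphs.

**Theorem 5.** Let $N=2r^*(L+3)$ with $L\ge1$, and let $\mathcal G$ be complete. Consider any deterministic $0$-valid algorithm, even one that knows $\mathcal G$ and $\tau$. For every $m\ge0$, there is an execution satisfying (A), with no adversarial agent and $\Delta\le1$, in which
$$\max_{i,j}\|x_i(mL\tau)-x_j(mL\tau)\|\ge2^{-m}.$$

*Proof.* Divide the agents into groups $A_1,A_2,A_3,P_1,\dots,P_L$ of size $2r^*$. In the digraph $\Psi_a$, each group is a clique, and all links are present along
$$A_a\to P_1\to\dots\to P_L\to A_b\qquad(b\ne a).$$
Following these arrows backward shows that a nonempty set with no $r^*$-exposed member contains more than half of $A_a$. Two such sets intersect, so $\Psi_a$ is $r^*$-robust.

An *$a$-stage* consists of $L\tau$ steps. At every $\tau$-th step exactly the links of $\Psi_a$ are open, and at the other steps all links are blocked. Any sequence of stages satisfies (A). Two facts follow from the construction.

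1. If two executions are indistinguishable to $A_a$, they remain so after an $a$-stage, because $A_a$ hears only itself.
2. Extending one execution by an $a$-stage or by a $b$-stage gives executions indistinguishable to $A_c$ for $c\notin\{a,b\}$. Indeed, a difference reaches $P_s$ no earlier than the $s$-th open step, so it cannot reach $A_c$ within the stage.

Start with three initial configurations: all states $0$; the group $A_1$ at $0$ and all others at $e_1$; and all states $e_1$. They form a chain in which each consecutive pair is indistinguishable to some $A_a$.

Extend both members of each consecutive pair by the corresponding $a$-stage. By the two facts, the resulting executions again form such a chain, with twice as many interior members. After $m$ stages there are $2^m$ interior members.

By validity, all states are $0$ at one end of the chain and $e_1$ at the other. Consecutive members share the state of some agent. The disagreements of the interior members therefore sum to at least $1$, and one of them is at least $2^{-m}$. ∎

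For fixed $d$ and $F$, this gives $\Omega(N\tau\log(1/\epsilon))$ steps, which matches Theorem 1 with $H=4N\tau$. The bound concerns model (A), and is not claimed for the narrower DoS model of [1].

## VII. Numerical examples

The table evaluates the two robustness requirements for $F$-local attacks with $F=2$.

| $d$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $(d+1)F+1$, as in [1] | 5 | 7 | 9 | 11 | 23 | 203 |
| $r^*$ | 5 | 7 | 7 | 9 | 15 | 105 |

For a concrete network, take $d=6$ and $F=1$, so that $r^*=6$. Start from the complete graph on 11 agents. Add agents one at a time, each with six in-neighbors among the earlier ones. The result is 6-robust [2], so Theorem 1 applies under the DoS attacks of Remark 1. The theorem of [1] would require eight in-neighbors per agent. In this network, the safe kernel of an added agent is empty whenever the states of its six in-neighbors are affinely independent.

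## VIII. Conclusion

For $F$-local attacks and deterministic algorithms that know neither the graph nor a DoS bound, resilient consensus in $\mathbb R^d$ has robustness threshold exactly $(\lfloor d/2\rfloor+2)F+1$. At this threshold, the convergence time is linear in $N\tau$ when that product is known, and nearly linear otherwise. Given a bound on $N$, the same robustness tolerates any DoS attack that leaves each benign link open infinitely often. We leave open whether exact hull containment at this threshold is possible with polynomial communication and computation.
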